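\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{What Survives Dimension Reduction?\\ Exact Limits for Noisy Data with Community Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy high-dimensional data are usually reduced once, most often by principal component analysis (PCA), and all later analysis uses the reduced data. Mukherjee, Deorkar and Zhang introduced the compression ratio to describe this step independently of the algorithm that follows. We determine how much information \emph{any} such step can keep.

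Consider $n$ points in dimension $d\asymp n$ from a Gaussian mixture, with or without outliers, or from any other law of latent positions. For all but countably many ratios $n/d$, we find the maximal information about these positions in an arbitrary summary of $o(nd)$ bits. It is one of the two terms of the replica formula for the mutual information, and a linear projection attains it. The other term is lost by every reduction. Consequently, labels that arrive after the reduction cannot be used to improve on the best unsupervised signal-to-noise ratio.

When the latent law is unknown, PCA has the smallest worst-case loss. For strong signals and $n\le d$ we find the order of its loss: for $k$ equal communities with centers of length $\gamma$, what PCA discards is at relative entropy $\Theta(k^3d/\gamma^4)$ from an uninformative residual.
\end{abstract}

\section{Introduction}

In single-cell genomics and many other areas, PCA is run before anyone has decided what to do with the data. Clustering, neighbor graphs, outlier removal and annotation then work with a few coordinates per point. Most theory for this practice treats one later algorithm at a time.

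Mukherjee, Deorkar and Zhang~\cite{MDZ} sought an account that does not depend on the later algorithm. Their \emph{compression ratio} divides the distance of two points before PCA by their distance after it. They argue that it separates pairs within a community from other pairs once the centers are about $d^{1/4}$ apart, and they use it to find outliers whose signal is a mixture of centers.

The compression ratio compares what PCA keeps with what it discards. This suggests two questions. Is the discarded part only noise? And if it is not, could some other reduction, such as an autoencoder or a graph embedding, keep more? We answer both in a Gaussian version of their model.

\subsection{Contributions}

\paragraph{The limit of dimension reduction.}
We allow any map from the whole data matrix to $o(nd)$ bits, with unlimited computation and full knowledge of the model. The mutual information between the raw data and the latent positions is known to be a sum of two terms. Theorem~\ref{thm:main} shows that the first can be kept by a linear projection to an arbitrarily slowly growing number of dimensions. Once it is kept, no positive fraction of the second can be added.

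\paragraph{Downstream tasks.}
Theorem~\ref{thm:tasks} turns this into a lower bound for every pointwise task with bounded loss, including classification and outlier detection. The bound holds even if the true positions of $99\%$ of the points are revealed after the reduction.

\paragraph{The loss of PCA.}
Among small reductions, PCA minimizes the worst-case loss over latent laws (Theorem~\ref{thm:minimax}). For strong signals we find its loss up to constants, with $k$ allowed to grow (Theorem~\ref{thm:strong}). For fixed $k$, the worst-case loss vanishes exactly above the scale $d^{1/4}$ that appears in~\cite{MDZ}.

\paragraph{Organization of the paper.}
Section~\ref{sec:model} gives the model and the results on arbitrary reductions. Section~\ref{sec:pca} concerns PCA. All proofs are in the appendix.

\subsection{Related Works}

The optimality of PCA as a way to keep information goes back to Linsker~\cite{Lin}. Our notion of loss is due to Plumbley and was developed by Geiger and Kubin~\cite{GK}. These works take the covariance as known. PCA then loses nothing for a low-rank signal in isotropic Gaussian noise~\cite[Corollary~3]{GK}. Our optimization problem is an instance of the information bottleneck~\cite{TPB}, which is solved for jointly Gaussian variables~\cite{CGTW}. That solution does not apply here, because the signal is a product of two unknown matrices.

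\paragraph{Low-rank estimation.}
The replica formula for the information in the raw data was predicted in~\cite{LKZ} and proved by Miolane~\cite{Mio}; see also~\cite{Ree}. It is not new here, although our argument yields it along the way. We use standard tools of that subject: interpolation~\cite{Gue,KXZ}, leaving out one point~\cite{LM}, and a weak side observation that decorrelates the posterior~\cite{Eld,EM}. The second term of the formula is the analogue of the Onsager term of~\cite{TAP}. Our main contribution is that this term cannot be compressed.

\paragraph{PCA in downstream tasks.}
Clustering after PCA is analyzed in~\cite{LZZ,ZZ}, and linear regression after PCA in~\cite{NDS}. Knowledge of the latent law can improve the directions found by PCA~\cite{MV,ZSF}. These results do not bound what an arbitrary reduction can keep. Memory lower bounds such as~\cite{DH} restrict how the data are read, whereas our encoder sees all of it at once.

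\section{Random vector model and the limit of dimension reduction}\label{sec:model}

\begin{definition}[Random vector model]
The dataset is the $d\times n$ matrix
\[
X=UV^\top+E,\qquad\text{with columns }x_i=Uv_i+e_i .
\]
The rows $v_i\in\R^k$ of $V$ are the \emph{latent positions}. The entries of $U\in\R^{d\times k}$ are i.i.d.\ $N(0,1/d)$, those of $E$ are i.i.d.\ $N(0,1)$, and $U,V,E$ are independent.
\end{definition}

If each $v_i$ is $\gamma$ times a standard basis vector, there are $k$ communities whose centers are nearly orthogonal and have length about $\gamma$. If some $v_i$ are convex combinations of these vectors, we get the outliers of~\cite{MDZ}. Continuous laws describe trajectories.

\begin{definition}[Reduction, size and loss]
A \emph{reduction} $T$ is a possibly randomized function of $X$. We put
\[
\size(T)=I(X;T),\qquad \loss(T)=I(V;X)-I(V;T)=I(V;X\mid T).
\]
\end{definition}

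Information is measured in nats. Any output of $B$ bits has size at most $B$. Thus size $o(nd)$ covers every representation with $o(d)$ bits per point.

In this section $k$ is fixed, $n/d\to\alpha\in(0,\infty)$, and the $v_i$ are i.i.d.\ from a fixed law $\nu$ with finite moments of all orders. Let $v\sim\nu$ and $g\sim N(0,\Id_k)$ be independent. Put $\Gamma=\E vv^\top$ and $K=\Id+\alpha\Gamma$. For a $k\times k$ matrix $R\succeq0$ let
\[
\ii(R)=I(v;R^{1/2}v+g),\qquad \mm(R)=\E\Cov(v\mid R^{1/2}v+g).
\]
For $0\preceq R\prec\Id$ let
\[
D(R)=\tfrac12\big[\tr((\Id-R)K)-k-\log\det((\Id-R)K)\big],\qquad F(R)=\ii(R)+D(R)/\alpha .
\]
The replica formula says that $I(V;X)/n\to\min F$.

\begin{theorem}[The limit of dimension reduction]\label{thm:main}
For every $\nu$ and all but countably many $\alpha$, the function $F$ has a unique minimizer $R_*$. Whenever the minimizer is unique, the following hold.
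\begin{enumerate}
\item Every reduction of size $o(nd)$ satisfies
\[
I(V;T)\le n\,\ii(R_*)+o(n),\qquad \loss(T)\ge d\,D(R_*)-o(n).
\]
\item Let $J\to\infty$ arbitrarily slowly, with $J\le\log n$. Both bounds are attained by the following reduction of size $O(nJ\log J)$. Split the points into blocks of $\lfloor\sqrt n\rfloor$. For each block let $X'$ be the data outside it, and let $W\in\R^{d\times J}$ hold the top $J$ eigenvectors of $\E[UU^\top\mid X']$. Replace each point $x_i$ of the block by $W^\top x_i$ plus independent $N(0,J^{-2}\Id)$ noise.
\end{enumerate}
\end{theorem}

The added noise plays the role of finite precision. The theorem says that nonlinear computation can help to choose a subspace, but that nothing is gained by doing more than projecting onto it.

\paragraph{Non-triviality of parameters.}
We show in Lemma~\ref{lem:unique} that
\begin{equation}\label{eq:fixed}
(\Id-R_*)^{-1}=K-\alpha\,\mm(R_*).
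\end{equation}
Hence $D(R_*)>0$ unless $\nu$ is a point mass, and every small reduction loses a constant amount per point. The condition $o(nd)$ cannot be relaxed to $O(nd)$. Indeed, adding $N(0,\varepsilon^2)$ noise to every entry of $X$ gives size $O(nd\log(1/\varepsilon))$ and loss $O(\varepsilon^2n)$.

\subsection{Downstream tasks}

Fix a measurable loss function $\ell(v,a)\in[0,1]$. It may record, for example, whether $a$ misidentifies the community of $v$ or its status as an outlier. Let
\[
r_*=\inf_{a(\cdot)}\E\,\ell\big(v,a(R_*^{1/2}v+g)\big).
\]

\begin{theorem}[Labels that arrive after the reduction]\label{thm:tasks}
Suppose that $R_*$ is unique and $\size(T)=o(nd)$. Let $L\subseteq[n]$ be deterministic, and for $i\notin L$ let $a_i$ be any function of $T$ and $(v_j)_{j\in L}$. Then
\[
\sum_{i\notin L}\E\,\ell(v_i,a_i)\ge(n-|L|)\,r_*-o(n).
\]
\end{theorem}

The raw data obey no such bound, since labels help to estimate the centers. For example, let $v=\pm\gamma$ with equal probabilities, and let $\alpha\gamma^4\le1$. Then
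\[
\gamma^2-\mm(R)=\gamma^2\,\E\tanh(\gamma^2R+\gamma\sqrt R\,g)\le\gamma^4R,
\]
so \eqref{eq:fixed} forces $R_*=0$. After any small reduction, $99\%$ of the labels do not help to guess the others better than a coin does. On the raw data, the means of the labeled classes give a constant advantage.

\section{The loss of PCA}\label{sec:pca}

Let $S=X^\top X$. Let $\hat Q\in\R^{n\times k}$ hold its top $k$ eigenvectors, so that the rows of $\hat Q$ are the normalized principal component scores.

\subsection{Unknown latent structure}

The projection in Theorem~\ref{thm:main} uses $\nu$. A general-purpose reduction has to work without it. Let $T_{\rm pca}$ be $\sqrt n\,\hat Q$, with random column signs, plus entrywise $N(0,(\log n)^{-2})$ noise. Its size is $O(n\log\log n)$.

\begin{theorem}[PCA is minimax]\label{thm:minimax}
Fix $k$ and $\Gamma\succ0$ with eigenvalues $\beta_1\ge\dots\ge\beta_k$, and let $n/d\to\alpha$. With $\varphi(x)=x-\log(1+x)$, put
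\[
\cL_*=\frac d2\sum_{l=1}^k\varphi\big(\min\{\alpha\beta_l,\,1/\beta_l\}\big).
\]
For every sequence of laws of $V$ with $\E\|V^\top V/n-\Gamma\|\to0$, with arbitrarily dependent rows, we have $\loss(T_{\rm pca})\le\cL_*+o(n)$. For i.i.d.\ $N(0,\Gamma)$ rows, every reduction of size $o(nd)$ has loss at least $\cL_*-o(n)$.
\end{theorem}

\subsection{Strong signals and the scale $d^{1/4}$}

We now let $k$, the signal and $d/n$ grow. Let $\Pi$ consist of the Gram matrix of the points after $k$-dimensional PCA, together with the eigenvalues of $S$. Obtain $S'$ from $S$ by rotating the last $n-k$ eigenvectors uniformly at random within their span. Then $S'$ can be generated from $\Pi$ alone. For fixed $V$ put
\[
\cL(V)=\KL(\text{law of }S\,\|\,\text{law of }S').
\]
Under every law of $V$ we have $\loss(\Pi)\le\E\cL(V)$; see Appendix~\ref{app:strongproof}.

\begin{theorem}[When PCA discards only noise]\label{thm:strong}
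For every $\kappa\ge1$ there are $c,C>0$ with the following property. Let $C\le n\le d$ and $k\le cn$. Let all singular values of $V$ lie in $[s,\kappa s]$, where $C\sqrt{nd}\le s^2\le n^{20}$. Then
\[
c\,\frac{kn^2d}{s^4}\le\cL(V)\le C\,\frac{kn^2d}{s^4}.
\]
If the latent matrix is $OV$, with $O$ a uniformly random orthogonal matrix, then $\loss(\Pi)=\cL(V)$, and every reduction $T$ satisfies
\[
\loss(T)\ge\loss(\Pi,T)\ge\Big(1-C\,\frac{\size(T)}{n^2}-C\,\frac{nd}{s^4}\Big)\cL(V).
\]
\end{theorem}

For $k$ equal communities we have $s^2=\gamma^2n/k$. In the range of the theorem, which starts at $\gamma^2=Ck\sqrt{d/n}$, this gives
\[
\cL(V)\asymp k^3d/\gamma^4 .
\]
Suppose that $\gamma\gg k^{3/4}d^{1/4}$. By Pinsker's inequality, all raw distances, and hence all compression ratios, can be simulated jointly from $\Pi$ with vanishing error in total variation. Below this scale the residual carries information. In the worst case, as long as $s^4\gg nd$, no $o(n^2)$ further bits recover a positive fraction of it.

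\paragraph{Limitations.}
We assume isotropic Gaussian noise and random centers, while~\cite{MDZ} allows other product noise and fixed centers. The optimal subspace is defined through the posterior, and we do not claim that it can be computed efficiently. The lower bounds on the loss in this section are worst-case over the latent law. Under a particular discrete law the loss may vanish earlier.

\appendix

\section{Organization of the appendix}

Appendix~\ref{app:main} proves Theorems~\ref{thm:main} and~\ref{thm:tasks}. Appendix~\ref{app:minimax} deduces Theorem~\ref{thm:minimax}. Appendix~\ref{app:strong} proves Theorem~\ref{thm:strong} and can be read on its own. Appendix~\ref{app:future} lists open questions.

\section{Primary theorem and proof}\label{app:main}

\paragraph{High-level idea.}
Draw $q$ independent samples of $(U,V)$ from the posterior. Given $T$, each sample tells us no more about $X$ than $T$ has lost about $(U,V)$. Their sample covariance, however, is correlated with $X$, so together they tell us a great deal about $X$. Once this amount is much larger than $\size(T)$, the reduction cannot account for it, and we obtain a lower bound on the loss. An interpolation bound on $I(V;X)$ shows that this lower bound is exact.

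\subsection{Preliminaries}

The letter $G$ denotes a fresh array of independent standard Gaussians. For $H\succeq0$ put $Y_H=VH^{1/2}+G$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\langle\cdot,\cdot\rangle$ for the trace inner product.

\begin{fact}\label{fact}
Let $\cF$ be any observation that is independent of the Gaussian noises below.
\begin{enumerate}
\item Two observations $Y_H,Y_{H'}$ with independent noises are equivalent to $Y_{H+H'}$. The gradient of $H\mapsto I(V;Y_H\mid\cF)$ is $\frac12\E(V-\hat V)^\top(V-\hat V)$, where $\hat V=\E[V\mid\cF,Y_H]$. It is continuous and decreasing in $H$~\cite{RPD}. In particular $\nabla\ii=\mm/2$.
\item For a random vector $\theta$ and $C_t=\Cov(\theta\mid\cF,\sqrt t\,\theta+G)$, we have $\int_0^\infty\E\|C_t\|_F^2\,dt\le\E\|\theta\|^2$~\cite{Eld,EM}.
\end{enumerate}
\end{fact}

We also use the Donsker--Varadhan inequality $\E_\mu f\le\KL(\mu\|\mu_0)+\log\E_{\mu_0}e^f$, the fact that Gaussians maximize entropy, and the lower semicontinuity of mutual information under weak convergence. Finally, $I(\xi_1,\dots,\xi_q;\zeta)$ is at least $\sum_aI(\xi_a;\zeta)$ if the $\xi_a$ are independent, and at most this sum if they are independent given $\zeta$.

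The first lemma says that a little information cannot move the mean of a vector that has small variance in every direction.

\begin{lemma}\label{lem:stable}
Let $\xi$ be a random vector and let $\cF\subseteq\cF'$ be $\sigma$-fields. For every $L>1$,
\[
\E\big\|\E[\xi\mid\cF']\big\|\le\sqrt{L\,\E\big\|\E[\xi\xi^\top\mid\cF]\big\|}+\sqrt{\E\|\xi\|^2\,\frac{I(\xi;\cF'\mid\cF)+1}{\log L}} .
\]
\end{lemma}

\begin{proof}
Let $w=dP_{\xi|\cF'}/dP_{\xi|\cF}$. Then
\[
\E[\xi\mid\cF']=\int\xi\,w1_{w\le L}\,dP_{\xi|\cF}+\E[\xi1_{w>L}\mid\cF'].
\]
Test the first term against a unit vector, and use Cauchy--Schwarz and $\int w^21_{w\le L}\,dP_{\xi|\cF}\le L$. For the second term use Cauchy--Schwarz and
\[
\Pr(w>L)\log L\le\E(\log w)_+\le I(\xi;\cF'\mid\cF)+1.\qedhere
\]
\end{proof}

\subsection{An upper bound on the total information}

The next lemma is a form of Guerra's bound~\cite{Gue,KXZ}. It does not need independent rows.

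\begin{lemma}\label{lem:guerra}
Suppose that $\E\|V^\top V/n-\Gamma\|\to0$. For fixed $H\succeq0$ and $0\preceq R\prec\Id$,
\[
I(V;X,Y_H)\le I(V;Y_{H+R})+d\,D(R)+o(n).
\]
\end{lemma}

\begin{proof}
Let $\cF_{a,b}$ consist of the first $a$ rows of $X$ and of $Y_{H+bR/d}$. Put $I_{a,b}=I(V;\cF_{a,b})$, $\hat V=\E[V\mid\cF_{a,b}]$ and $\mathsf e_{a,b}=\E(V-\hat V)^\top(V-\hat V)/d$.

Given $V$, the next row of $X$ is $N(0,\Id+VV^\top/d)$ and is independent of $\cF_{a,b}$. Bounding its entropy given $\cF_{a,b}$ by that of a Gaussian gives
\begin{align*}
2(I_{a+1,b}-I_{a,b})&\le\E\log\det\big(\Id+\E[VV^\top\mid\cF_{a,b}]/d\big)-\E\log\det(\Id+V^\top V/d)\\
&\le\E\log\det(\Id+\hat V^\top\hat V/d)+\tr\mathsf e_{a,b}-\log\det K+o(1).
\end{align*}
The matrix $\Sigma=\Id+\hat V^\top\hat V/d$ has mean $K-\mathsf e_{a,b}+o(1)$, and $\log\det\Sigma\le\tr((\Id-R)\Sigma)-k-\log\det(\Id-R)$. Hence, uniformly in $a$ and $b$,
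\[
I_{a+1,b}-I_{a,b}\le D(R)+\tfrac12\tr(R\,\mathsf e_{a,b})+o(1).
\]
Fact~\ref{fact} gives $I_{a,b+1}-I_{a,b}\ge\frac12\tr(R\,\mathsf e_{a,b+1})$. Therefore
\[
I_{a+1,b}-I_{a,b+1}\le D(R)+\tfrac12\tr\big(R(\mathsf e_{a,b}-\mathsf e_{a,b+1})\big)+o(1).
\]
Let $p=\lceil\sqrt d\rceil$ and $\phi_a=p^{-1}\sum_{j=1}^pI_{a,d-a+j}$. The trace terms telescope in $j$, so $\phi_{a+1}-\phi_a\le D(R)+o(1)$. Finally, $\phi_d\ge I(V;X,Y_H)$ and $\phi_0\le I(V;Y_{H+R})+O(p)$.
\end{proof}

\subsection{Definitions and notations}

For the rest of this appendix the $v_i$ are i.i.d.\ from $\nu$. Fix $H\succeq0$; values $H\ne0$ are needed only for Lemma~\ref{lem:unique}. Fix a sequence $\tau\to0$ with $n\tau\to\infty$. Regard $\theta=(\sqrt d\,U,V)$ as one vector, and introduce the side observation
\[
Z=(Y_H,\ \sqrt t\,\theta+G).
\]
Let $C=\Cov(\theta\mid X,Z)$. Let $C_{-i}$ be the same matrix for the model without point $i$, that is, without $x_i$, $v_i$ and the rows of $Z$ that observe $v_i$. By Fact~\ref{fact} and symmetry in $i$, we can choose $t\in(0,\tau]$ with
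\begin{equation}\label{eq:pin}
\E\|C\|_F^2+\E\|C_{-i}\|_F^2=O(n/\tau)=o(n^2).
\end{equation}
The second component of $Z$ carries at most $\frac t2\E\|\theta\|^2=O(n\tau)$ nats about $\theta$.

Put $\hat U=\E[U\mid X,Z]$ and $\tilde U=U-\hat U$, and define $\hat V,\tilde V$ in the same way. For random quantities, $o(1)$ means convergence to zero in probability. The normalized Gram matrices below have bounded moments of all orders, so such errors also vanish in expectation.

If $A\in\R^{d\times k}$ is a function of $(X,Z)$, then $\E[\|A^\top\tilde U\|_F^2\mid X,Z]\le k\|A\|_F^2\|C\|/d$. A similar bound holds for $\tilde V$. Thus \eqref{eq:pin} gives
\begin{equation}\label{eq:thermal}
A^\top\tilde U=o(1)\ \text{ whenever }\E\|A\|_F^2=O(1),\qquad \hat V^\top\tilde V/n=o(1).
\end{equation}

Given $(X,Z,V)$, the rows of $U$ are independent Gaussians with precision matrix
\[
\Omega=(1+t)d\,\Id+V^\top V=d\,(K+o(1)).
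\]
If $Z_U$ is the part of $Z$ that observes $U$, their mean $\bar U$ satisfies
\begin{equation}\label{eq:ubar}
\bar U\Omega=XV+\sqrt{td}\,Z_U,\qquad \bar U^\top\bar U=\Id-K^{-1}+o(1).
\end{equation}
The second relation holds because, given $V$, the rows of $\bar U$ are i.i.d.\ $N(0,\Id/d-\Omega^{-1})$.

By Jensen's inequality, $\hat U^\top\hat U\preceq\E[\bar U^\top\bar U\mid X,Z]$. So $\hat U^\top\hat U$ is within $o(1)$ of the compact set $\mathcal R=\{R:0\preceq R\preceq\Id-K^{-1}\}$. Let $R_n$ be the nearest point of $\mathcal R$. By \eqref{eq:thermal},
\begin{equation}\label{eq:overlap}
\hat U^\top\hat U=R_n+o(1),\qquad \hat U^\top U=R_n+o(1),\qquad \tilde U^\top\tilde U=\Id-R_n+o(1).
\end{equation}

Finally let $b=\lceil n\tau\rceil$. Write $[\cdot]$ for entrywise rounding to $b^{-1}\mathbb Z\cap[-b,b]$, and let $\check R$ be the point nearest to $R_n$ in a minimal $1/b$-net of $\mathcal R$. Storing $\check R$ and $O(n)$ rounded numbers costs $O(n\log b)=o(n^2\tau)$ nats.

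\subsection{The part that every reduction loses}

\begin{lemma}\label{lem:loss}
Let $T$ be a randomized function of $(X,Z)$ with $I(X;T\mid Z)=o(n^2\tau)$. Then
\[
I(V;X\mid T,Z)\ge d\,\E D(R_n)-o(n).
\]
\end{lemma}

\begin{proof}
Append $\check R$ and $\check U=[\sqrt d\,\hat U]/\sqrt d$ to $T$. This can only decrease the left side, and $B:=I(X;T\mid Z)$ is still $o(n^2\tau)$. The entries of $\sqrt d\,\hat U$ have bounded moments, so $\E\|\check U-\hat U\|_F^2\to0$. Put
\[
M=UV^\top,\qquad \Phi=\E[\tilde U\tilde V^\top\mid X,Z],\qquad \mu=\E\langle X,\tilde U\tilde V^\top\rangle=\E\langle X,\Phi\rangle .
\]

\emph{Step 1: two expressions for $\mu$.}
Since $\E[\tilde U\mid X,Z]=0$, we have $\mu=\E\tr(\tilde U^\top XV)$ and $\E\,\tilde U^\top Z_U=0$. By \eqref{eq:ubar} and \eqref{eq:overlap},
\begin{equation}\label{eq:mu1}
\mu=\E\tr(\tilde U^\top\bar U\Omega)=\E\tr\big((\bar U^\top\bar U-\hat U^\top U)\Omega\big)=d\,\E\big[\tr((\Id-R_n)K)-k\big]+o(n).
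\end{equation}

The posterior density depends on $X$ through the factor $e^{\langle X,M\rangle}$. With $\hat M=\E[M\mid X,Z]$, this gives
\[
\partial\Phi_{ji}/\partial X_{ji}=\E\big[(\tilde U\tilde V^\top)_{ji}(M-\hat M)_{ji}\mid X,Z\big].
\]
The terms that differentiate $\hat U$ or $\hat V$ vanish because $\tilde V$ and $\tilde U$ are centered. Gaussian integration by parts in the noise $E$ now yields
\[
\mu=\E\langle M,\Phi\rangle+\E\langle M-\hat M,\tilde U\tilde V^\top\rangle=\E\langle M,\tilde U\tilde V^\top\rangle .
\]
Write $M=\tilde U\tilde V^\top+\hat UV^\top+\tilde U\hat V^\top$. By \eqref{eq:thermal} the last two terms contribute $o(n)$, so
\begin{equation}\label{eq:mu2}
\mu=\E\|\tilde U\tilde V^\top\|_F^2+o(n).
\end{equation}

\emph{Step 2: posterior samples.}
Let $\theta_1,\dots,\theta_q$ be independent samples from the law of $\theta$ given $(X,Z)$, drawn independently of $T$. Let $(U_a,V_a)$ be the corresponding matrices, with averages $U_{\rm av},V_{\rm av}$. The matrix
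\[
N=\sum_a(U_a-U_{\rm av})(V_a-V_{\rm av})^\top=\Big(1-\frac1q\Big)\sum_a\tilde U_a\tilde V_a^\top-\frac1q\sum_{a\ne a'}\tilde U_a\tilde V_{a'}^\top
\]
is a function of the samples alone, and $\E\langle X,N\rangle=(q-1)\mu$.

When we expand $\E\|N\|_F^2$, every term in which some sample appears only once vanishes. Hence the two sums on the right are orthogonal, and the second contributes at most $2\,\E\|\tilde U_1\tilde V_2^\top\|_F^2=O(n)$. Also $\E\|\Phi\|_F^2\le k\,\E\|C\|_F^2/d=O(1/\tau)$. With \eqref{eq:mu2} we get
\[
\E\|N\|_F^2\le q\,(\mu+o(n))+O(q^2/\tau+n).
\]

Let $P_0$ be the standard Gaussian law on $\R^{d\times n}$. Apply the Donsker--Varadhan inequality given $(Z,T,\theta_1,\dots,\theta_q)$, and then the chain rule:
\begin{align*}
\E\langle X,N\rangle-\tfrac12\E\|N\|_F^2&\le\E\,\KL(P_{X|Z}\|P_0)+I(X;T\mid Z)+I(X;\theta_1,\dots,\theta_q\mid T,Z)\\
&\le\tfrac12\E\|M\|_F^2+B+q\,I(\theta;X\mid T,Z).
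\end{align*}
The last line uses convexity of relative entropy and the independence of the samples given $(X,T,Z)$. Divide by $q$ and choose $q=\lceil\sqrt{(n+B)\tau}\,\rceil$. Since $n+B=o(n^2\tau)$,
\begin{equation}\label{eq:joint}
I(\theta;X\mid T,Z)\ge\frac\mu2-o(n)-O\Big(\frac{n+B}q+\frac q\tau\Big)=\frac\mu2-o(n).
\end{equation}

\emph{Step 3: removing $U$.}
By the chain rule,
\[
I(V;X\mid T,Z)=I(\theta;X\mid T,Z)-I(U;X,Z\mid V)+I(U;T,Z\mid V).
\]
Here $I(U;X,Z\mid V)=\frac d2\E\log\det(\Omega/d)=\frac d2\log\det K+o(n)$. Since $U$ and $V$ are independent, $I(U;T,Z\mid V)\ge I(U;\check U,\check R)$. Compare the law of $U$ given $(\check U,\check R)$ with the Gaussian law that has mean $\check U$ and independent rows of covariance $(\Id-\check R)/d$. Nonnegativity of relative entropy gives
\[
I(U;\check U,\check R)\ge\frac d2\,\E\Big[k-\tr\big((\Id-\check R)^{-1}(U-\check U)^\top(U-\check U)\big)-\log\det(\Id-\check R)\Big].
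\]
By \eqref{eq:overlap} and $(\Id-\check R)^{-1}\preceq K$, the right side is $-\frac d2\E\log\det(\Id-R_n)+o(n)$. Together with \eqref{eq:mu1} and \eqref{eq:joint}, this proves the lemma.
\end{proof}

\subsection{The part that a projection keeps}

Let $\hat U_{-i}$ be the posterior mean of $U$ in the model without point $i$. Take a polar decomposition $\hat U_{-i}=W_i(\hat U_{-i}^\top\hat U_{-i})^{1/2}$ with $W_i^\top W_i=\Id_k$, using the same rule for every $i$. Put
\[
y_i=W_i^\top x_i,\qquad T_0=(\check R,[y_1],\dots,[y_n]).
\]

\begin{lemma}\label{lem:cavity}
We have $y_i=A_iv_i+g_i$, where $A_i,v_i,g_i$ are independent, $g_i\sim N(0,\Id_k)$ and $A_i=R_n^{1/2}+o(1)$. Moreover,
\[
I(V;T_0,Z)\ge n\,\E\,\ii(R_n+H)-o(n).
\]
\end{lemma}

\begin{proof}
Take $A_i=W_i^\top U$ and $g_i=W_i^\top e_i$. Independence holds because $(W_i,U)$ is independent of $(v_i,e_i)$.

The observations of point $i$ form a Gaussian channel of total power $O(1)$, so they add $O(1)$ nats about $U$. Apply Lemma~\ref{lem:stable} to $\xi=U-\hat U_{-i}$, with $\cF$ and $\cF'$ the observations without and with point $i$. By \eqref{eq:pin}, $\E\|C_{-i}\|/d\to0$. Letting $L\to\infty$ slowly gives $\|\hat U-\hat U_{-i}\|_F=o(1)$. By \eqref{eq:thermal} and \eqref{eq:overlap},
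\[
A_i=W_i^\top\hat U+o(1)=W_i^\top\hat U_{-i}+o(1)=R_n^{1/2}+o(1).
\]

Let $z_i$ be row $i$ of $Y_H$. Consider any subsequence along which $R_n$ converges in law, say to $R_\infty$. Along it, $(v_i,\check R,[y_i],z_i)$ converges in law to
\[
(v,\ R_\infty,\ R_\infty^{1/2}v+g,\ H^{1/2}v+g'),
\]
with $v,R_\infty,g,g'$ independent. Lower semicontinuity gives $I(v_i;T_0,Z)\ge\E\,\ii(R_n+H)-o(1)$, uniformly in $i$ by symmetry. The $v_i$ are independent, so we may sum over $i$.
\end{proof}

\begin{corollary}\label{cor:formula}
Let $F_H(R)=\ii(R+H)+D(R)/\alpha$. Both $I(V;X,Y_H)/n$ and $I(V;X,Z)/n$ converge to $\min F_H$. If $H=0$ and $F$ has a unique minimizer $R_*$, then $R_n\to R_*$ in probability.
\end{corollary}

\begin{proof}
Write $I(V;X,Z)=I(V;T_0,Z)+I(V;X\mid T_0,Z)$. Lemmas~\ref{lem:cavity}, \ref{lem:loss} and~\ref{lem:guerra} give
\[
n\,\E F_H(R_n)-o(n)\le I(V;X,Z)\le I(V;X,Y_H)+O(n\tau)\le n\min F_H+o(n).
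\]
The claims follow because $F_H$ is continuous and $R_n$ stays in a compact set.
\end{proof}

\subsection{Uniqueness of the minimizer}

\begin{lemma}\label{lem:unique}
Every minimizer of $F$ satisfies \eqref{eq:fixed}. For all but countably many $\alpha$ the minimizer is unique.
\end{lemma}

\begin{proof}
Since $F(R)\to\infty$ as $\|R\|\to1$, the set $\mathcal M$ of minimizers is nonempty and compact. At $R\in\mathcal M$, the matrix
\[
\Delta=2\alpha\nabla F(R)=\alpha\,\mm(R)-K+(\Id-R)^{-1}
\]
satisfies the optimality conditions $\Delta\succeq0$ and $\Delta R=0$. For $w\in\ker R$ we have $w^\top\Delta w=\alpha\,w^\top(\mm(R)-\Gamma)w\le0$. Hence $\Delta=0$, which is \eqref{eq:fixed}.

We next show that $\mathcal M$ has a largest element. By Corollary~\ref{cor:formula}, $\min F_H-\min F$ is the limit of $I(V;Y_H\mid X)/n$. It is therefore subadditive in $H$. So is its directional derivative at $0$, which by the envelope theorem equals $\frac12\min_{R\in\mathcal M}\tr(H\mm(R))$. Let $R^\circ$ minimize $\tr\mm$ over $\mathcal M$. For $R\in\mathcal M$ and $0\preceq H\preceq\Id$, subadditivity gives
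\[
\tr\mm(R^\circ)\le\tr(H\mm(R))+\tr((\Id-H)\mm(R^\circ)).
\]
Thus $\mm(R^\circ)\preceq\mm(R)$, and \eqref{eq:fixed} gives $R\preceq R^\circ$.

Up to a term free of $R$, we have $F(R)=\ii(R)-\frac12\tr(\Gamma R)+\chi(R)/\alpha$, where $\chi(R)=-\frac12[\tr R+\log\det(\Id-R)]$. The minimum of this expression is concave in $1/\alpha$, and $\chi(R)$ is a supergradient for every $R\in\mathcal M$. So $\chi$ is constant on $\mathcal M$ for all but countably many $\alpha$. Since $\chi$ is strictly increasing in the positive semidefinite order, $\mathcal M=\{R^\circ\}$ for these $\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Uniqueness is Lemma~\ref{lem:unique}. From now on $H=0$.

\emph{Part 1.} Take $\tau=\sqrt{\size(T)+n}\,/n$. Then $\tau\to0$, $n\tau\to\infty$ and $\size(T)=o(n^2\tau)$. Since $T$ is independent of $Z$ given $X$, we have $I(X;T\mid Z)\le\size(T)$. So Lemma~\ref{lem:loss} applies to $(T,T_0)$, and Corollary~\ref{cor:formula} gives
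\begin{equation}\label{eq:converse}
I(V;T,T_0)\le I(V;X,Z)-I(V;X\mid T,T_0,Z)\le n\,\ii(R_*)+o(n).
\end{equation}
Both bounds follow, because $I(V;X)=n\,\ii(R_*)+d\,D(R_*)+o(n)$.

\emph{Part 2.} The output is a Gaussian channel with $nJ$ coordinates, average power $O(1)$ and noise variance $J^{-2}$. This gives the bound on the size.

Fix a full block $\mathcal B$ and put $P=WW^\top$. Apply the construction above to the dataset $X'$ with $\tau=\sqrt{\log J}/n$, and let $\hat U=\E[U\mid X',Z]$. By Corollary~\ref{cor:formula} and \eqref{eq:overlap}, both $\hat U^\top\hat U$ and $\hat U^\top U$ tend to $R_*$.

Regard $\xi=(\Id-P)U$ as a vector. Its second moment matrix given $X'$ has norm at most $k\lambda_{J+1}(\E[UU^\top\mid X'])$, and the mean of this bound is at most $k^2/J$. Also $I(\xi;Z\mid X')=O(\sqrt{\log J})$. Lemma~\ref{lem:stable} with $L=\sqrt J$ gives $\|(\Id-P)\hat U\|_F=o(1)$. Hence $A=W^\top U$ satisfies
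\[
A^\top A=U^\top PU\succeq U^\top P\hat U+\hat U^\top PU-\hat U^\top P\hat U=R_*+o(1).
\]

For $i\in\mathcal B$, the output $T_i$ is $Av_i$ plus independent Gaussian noise of variance $1+J^{-2}$. The matrix $A$ is independent of $V_{\mathcal B}$. Therefore
\begin{align*}
I(V_{\mathcal B};T_{\mathcal B})&\ge I(V_{\mathcal B};T_{\mathcal B}\mid A)-I(A;T_{\mathcal B}\mid V_{\mathcal B})\\
&\ge|\mathcal B|\,\E\,\ii\Big(\frac{A^\top A}{1+J^{-2}}\Big)-O(J\log n)\ge|\mathcal B|\,(\ii(R_*)-o(1)).
\end{align*}
Here we used that, given $V_{\mathcal B}$, the matrix $A$ is seen through at most $Jk$ Gaussian coordinates of expected total power $O(n)$. The $V_{\mathcal B}$ are independent and the full blocks cover $n-o(n)$ points. Summing over them gives $I(V;T)\ge n\,\ii(R_*)-o(n)$. \qed

\subsection{Proof of Theorem~\ref{thm:tasks}}

Take $\tau$ as in Part 1, and order the points so that $L$ comes first. By Lemma~\ref{lem:cavity} and Corollary~\ref{cor:formula}, $(v_i,y_i)$ converges in total variation to $(v,R_*^{1/2}v+g)$, uniformly in $i$. Lower semicontinuity gives $I(v_i;[y_i])\ge\ii(R_*)-o(1)$.

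Put $\varepsilon_i=I(v_i;T,v_1,\dots,v_{i-1}\mid[y_i])$. Since the $v_i$ are independent,
\[
I(V;T,T_0)=\sum_iI(v_i;T,T_0,v_1,\dots,v_{i-1})\ge\sum_i\big(I(v_i;[y_i])+\varepsilon_i\big).
\]
So \eqref{eq:converse} gives $\sum_i\varepsilon_i=o(n)$.

Let $i\notin L$. By Pinsker's inequality, the law of $(v_i,a_i)$ is within $\sqrt{\varepsilon_i}$ in total variation of a law under which $a_i$ is a randomized function of $[y_i]$. Hence $\E\,\ell(v_i,a_i)\ge r_*-\sqrt{\varepsilon_i}-o(1)$. Sum over $i\notin L$ and apply Cauchy--Schwarz. \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

Let $R_{\rm pca}$ have the eigenvectors of $\Gamma$ and the eigenvalues
\[
\rho_l=\frac{(\alpha\beta_l^2-1)_+}{\alpha\beta_l^2+\beta_l}.
\]
Then $(1-\rho_l)(1+\alpha\beta_l)=1+\min\{\alpha\beta_l,1/\beta_l\}$, so $\cL_*=d\,D(R_{\rm pca})$.

\paragraph{The lower bound.}
By Theorem~\ref{thm:main}, it suffices to show that $R_{\rm pca}$ is the only minimizer of $F$ for $\nu=N(0,\Gamma)$. For a minimizer $R$, equation \eqref{eq:fixed} reads
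\[
R(\Id-R)^{-1}=\alpha\,\Gamma R^{1/2}(\Id+R^{1/2}\Gamma R^{1/2})^{-1}R^{1/2}\Gamma .
\]
Comparing ranges shows that the range of $R$ is invariant under $\Gamma$. Restrict to this range and invert. In an eigenbasis of $\Gamma$ we get
\[
(R^{-1})_{lj}\Big(1-\frac1{\alpha\beta_l\beta_j}\Big)=\delta_{lj}\Big(1+\frac1{\alpha\beta_l}\Big).
\]
The diagonal equations force $\alpha\beta_l^2>1$. The other equations then show that $R=R_{\rm pca}$ on the range of $R$.

Suppose that $\ker R$ contains a unit eigenvector $w$ of $\Gamma$ whose eigenvalue $\beta$ has $\alpha\beta^2>1$. The derivative of $2\alpha F(R+\varepsilon ww^\top)$ in $\varepsilon$ is $\varepsilon/(1-\varepsilon)-\alpha\beta^2\varepsilon/(1+\beta\varepsilon)$. This is negative for small $\varepsilon>0$, which contradicts minimality. So $R=R_{\rm pca}$.

\paragraph{The upper bound.}
Write $T=T_{\rm pca}$ and let $O$ be a uniformly random orthogonal $n\times n$ matrix. The triple $(OV,XO^\top,OT)$ follows the same model with latent matrix $OV$, and its last two components are independent of $O$ given $OV$. Thus
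\[
I(V;X\mid T)=I(OV;XO^\top\mid OT,O)\le I(OV;XO^\top\mid OT).
\]
We may therefore assume that the left singular vectors $Q=(q_1,\dots,q_k)$ of $V$ form a uniformly random frame. Lemma~\ref{lem:guerra} and the Gaussian entropy bound give
\begin{equation}\label{eq:total}
I(V;X)\le\frac n2\sum_l\log(1+\beta_l\rho_l)+\cL_*+o(n).
\end{equation}

Given $V$, the matrix $S/d$ is a sample covariance matrix of $d$ Gaussian vectors in $\R^n$, with population spikes tending to $1+\alpha\beta_l$. Suppose that $\alpha\beta_l^2>1$. By \cite{Pau} and, for possibly equal spikes, \cite[Theorems 2.11 and 2.16]{BKYY}, the squared projection of $q_l$ on the sample eigenvectors of the supercritical spikes tends in probability to
\[
\frac{1-1/(\alpha\beta_l^2)}{1+1/\beta_l}=1-\frac1{1+\beta_l\rho_l}.
\]
Hence $1-\E\|\hat Q^\top q_l\|^2\le(1+\beta_l\rho_l)^{-1}+o(1)$. This also holds, trivially, when $\rho_l=0$.

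Let $\Xi=Q(G^\top G)^{1/2}$ with $G\in\R^{n\times k}$ independent. Then $\Xi$ is a standard Gaussian matrix, $\E\|\Xi-\sqrt n\,Q\|_F^2=o(n)$, and $I(V;T)\ge I(\Xi;T)$. Let $\zeta$ be $\hat Q^\top Q$ rounded to multiples of $1/n$. It has entropy $O(\log n)$. Column $l$ of $T\zeta$ estimates column $l$ of $\Xi$ with mean squared error at most $n/(1+\beta_l\rho_l)+o(n)$. The Gaussian entropy bound gives
\[
I(V;T)\ge I(\Xi;T,\zeta)-O(\log n)\ge\frac n2\sum_l\log(1+\beta_l\rho_l)-o(n).
\]
Subtract this from \eqref{eq:total}. \qed

\section{Strong signals}\label{app:strong}

After conditioning on the output of PCA, what remains is a pair of randomly rotated matrices that are weakly aligned. We treat such a pair first. In this appendix $c$ and $C$ denote positive constants.

\subsection{Two randomly rotated matrices}

\begin{lemma}\label{lem:orbit}
Let $A$ and $Y$ be random symmetric $m\times m$ matrices with fixed spectra. Suppose that their joint density, relative to independent uniform rotations, is proportional to $e^f$, where $f=\frac12\tr(AY)$. Assume that $0\preceq A\preceq a\,\Id$, $\operatorname{rank}A\le k\le m/2$, $\tr Y=0$, $\|Y\|\le\rho$ and $\delta:=a\rho/m\le1/4$. Put $\Lambda=km\delta^2$.
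\begin{enumerate}
\item $I(A;Y)\le C\Lambda$.
\item If $T$ is a randomized function of $Y$, then $I(A;T)\le C\Lambda\,\big(I(Y;T)/m^2+\delta^2\big)$.
\item Suppose that $\|A\|_F^2\ge\eta ka^2$ and $\|Y\|_F^2\ge\eta m\rho^2$, and that $\delta$ and $1/m$ are small enough in terms of $\eta$. Then $I(A;Y)\ge c\eta^4\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both marginals are uniform on their orbits, and these are also orbits of $SO(m)$. Haar measure on $SO(m)$ satisfies a log-Sobolev inequality with constant $C/m$ in the Frobenius metric~\cite[Theorem 5.16]{Mec}. So an $L$-Lipschitz function of the rotation is sub-Gaussian with variance proxy $CL^2/m$.

For fixed $N$, the function $\langle Y,N\rangle$ has mean zero and is $2\rho\|N\|_F$-Lipschitz in the rotation. As in~\cite{RZ}, the Donsker--Varadhan inequality gives, for every random matrix $N$,
\begin{equation}\label{eq:transport}
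\E\langle Y,N\rangle\le C\rho\sqrt{I(Y;N)\,\E\|N\|_F^2/m}.
\end{equation}

\emph{Part 1.} The normalizing constant of the density is at least $1$ by Jensen's inequality. Hence
\begin{equation}\label{eq:If}
I(A;Y)\le\E f\le C\sqrt{\Lambda\,I(A;Y)},
\end{equation}
which proves the claim.

\emph{An identity.} Condition on $Y$ and work in an eigenbasis, with eigenvalues $y_i$. By sign symmetry $\E[A\mid Y]$ is diagonal, with entries $b_i$, say. Under rotation of $A$ in the $(i,j)$ plane, the derivatives of $A_{ij}$ and $f$ are $A_{jj}-A_{ii}$ and $(y_i-y_j)A_{ij}$. Integration by parts gives
\begin{equation}\label{eq:ward}
b_i-b_j=(y_i-y_j)\,\E[A_{ij}^2\mid Y].
\end{equation}
Sum over $j$ and use $A^2\preceq aA$. This gives $mb_i-\tr A\le2\rho ab_i\le mb_i/2$. Therefore
\begin{equation}\label{eq:A2}
\E[A^2\mid Y]\preceq(2ka^2/m)\,\Id .
\end{equation}

\emph{Part 2.} Put $\hat Y=\E[Y\mid A,T]$, $\Psi(A,T)=\hat YA$ and $h=\E\|\Psi\|_F^2$. The gradient, in the rotation, of the log-density of $A$ given $T$ has norm $\frac12\|A\hat Y-\hat YA\|_F\le\|\Psi\|_F$. The log-Sobolev inequality gives $I(A;T)\le Ch/m$.

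Let $q=\lceil m/k\rceil$. Draw $A_1,\dots,A_q$ independently from the law of $A$ given $Y$, and independently of $T$. Put $N=\sum_j\Psi(A_j,T)A_j$. Then $\E\langle Y,N\rangle=qh$, and $I(Y;N)\le I(Y;T)+Cq\Lambda$ by Part 1. By Cauchy--Schwarz and \eqref{eq:A2},
\[
\big\|\E[\Psi A\mid Y,T]\big\|_F^2\le(2ka^2/m)\,\E[\|\Psi\|_F^2\mid Y,T].
\]
So $\E\|N\|_F^2\le a^2h\,(q+2q^2k/m)\le5qa^2h$. Now \eqref{eq:transport} yields
\[
h/m\le C\delta^2\big(I(Y;T)/q+\Lambda\big)\le C\Lambda\big(I(Y;T)/m^2+\delta^2\big).
\]

\emph{Part 3.} Let $\psi=\|AY-YA\|_F$. Multiply \eqref{eq:ward} by $y_i-y_j$ and sum over $i,j$. Since $\tr Y=0$, we get $\E f=\E\psi^2/(4m)$. Let $\E_0$ denote expectation under independent rotations. Then
\[
\E_0\psi^2=\frac{2m\|Y\|_F^2\,\big(\|A\|_F^2-(\tr A)^2/m\big)}{(m-1)(m+2)}\ge\tfrac12\eta^2ka^2\rho^2 .
\]
The function $\psi$ is $4a\rho$-Lipschitz in the rotation. So its variance under $\E_0$ is at most $Ca^2\rho^2/m$, and
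\[
|\E\psi-\E_0\psi|\le Ca\rho\sqrt{I(A;Y)/m}\le Ca\rho\,\delta\sqrt k .
\]
For small $\delta$ and $1/m$ this gives $\E\psi^2\ge\eta^2ka^2\rho^2/8$, that is, $\E f\ge\eta^2\Lambda/32$. The second inequality in \eqref{eq:If} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}\label{app:strongproof}

\paragraph{Reduction to the lemma.}
Given $V$, the rows of $X$ are i.i.d.\ $N(0,\Sigma)$ with $\Sigma=\Id+VV^\top/d$. So $S$ is sufficient for $V$, and we may regard $T$ as a randomized function of $S$. Since $S$ and $S'$ have the same $\Pi$,
\[
\cL(V)=\E\big[\KL(P_{S|\Pi,V}\,\|\,P_{S'|\Pi})\mid V\big].
\]
It follows that $\loss(\Pi)\le\E\cL(V)$ under every law of $V$. Equality holds for a uniformly rotated $V$, because then $P_{S|\Pi}=P_{S'|\Pi}$. Also $\cL(OV)=\cL(V)$. From now on $V$ is uniformly rotated.

Put $m=n-k$. As functions of $\Pi$, choose $\hat Q$ and an orthonormal basis $\hat Q_\perp$ of its complement. Let $Y$ be the traceless part of $\hat Q_\perp^\top S\hat Q_\perp$, and let
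\[
\xi=\hat Q^\top V,\qquad A=\hat Q_\perp^\top(\Id-\Sigma^{-1})\hat Q_\perp .
\]
Relative to the product of the law of $V$ and the standard Wishart law, $(V,S)$ has density proportional to $\exp(\frac12\tr((\Id-\Sigma^{-1})S))$. Recall that $\Id-\Sigma^{-1}=V(d\,\Id+V^\top V)^{-1}V^\top$ and that $V^\top V$ is fixed. So $(\Pi,\xi)$ determines the spectra of $A$ and $Y$, and the exponent is $\frac12\tr(AY)$ plus a function of $(\Pi,\xi)$.

Thus, given $(\Pi,\xi)$, the pair $(A,Y)$ has the law in Lemma~\ref{lem:orbit}, and $V\to A\to Y\to T$ is a Markov chain. The conditional law of $Y$ is uniform whatever $\xi$ is, so $S$ and $\xi$ are independent given $\Pi$. Therefore
\begin{equation}\label{eq:reduce}
\loss(\Pi)=I(A;Y\mid\Pi,\xi),\qquad \loss(\Pi)-\loss(\Pi,T)=I(A;T\mid\Pi,\xi).
\end{equation}
Moreover, $I(Y;T\mid\Pi,\xi)\le I(S,\xi;T)=I(S;T)\le\size(T)$.

\paragraph{The spectrum of $A$.}
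Constants now depend on $\kappa$. Choose a basis in which $\Sigma=\operatorname{diag}(\Sigma_1,\Id_m)$. Write $S=\Sigma^{1/2}W\Sigma^{1/2}$, where $W$ is standard Wishart with blocks $W_{11},W_{21},W_{22}$. In law, $W_{21}=GW_{11}^{1/2}$. Since $k\le cn$ and $n\le d$, the usual singular value bounds~\cite[Theorem 4.6.1]{Ver} show that with probability $1-Ce^{-cn}$,
\begin{equation}\label{eq:event}
\|W-d\,\Id\|\le C\sqrt{nd},\qquad \|W_{11}-d\,\Id\|\le\tfrac14\sqrt{nd},\qquad s_{\min}(W_{21})\ge c\sqrt{nd}.
\end{equation}
On this event $\lambda_k(S)\ge(1+s^2/d)(d-\frac14\sqrt{nd})$ and $\lambda_1(S)\le d+Cs^2$. So each of the top $k$ eigenvalues of $S$ exceeds each eigenvalue of $W_{22}$ by an amount in $[s^2/2,Cs^2]$.

The blocks $\hat Q_1,\hat Q_2$ of $\hat Q$ satisfy the Sylvester equation
\[
\hat Q_2\operatorname{diag}(\lambda_1(S),\dots,\lambda_k(S))-W_{22}\hat Q_2=W_{21}\Sigma_1^{1/2}\hat Q_1 .
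\]
The lower bound on the gaps gives $\|\hat Q_2\|^2\le Cn(d+s^2)/s^4\le\frac12$. Hence $\hat Q_1^\top\hat Q_1\succeq\frac12\Id$, and the upper bound on the gaps gives $\|\hat Q_2\|_F^2\ge ckn(d+s^2)/s^4$.

The nonzero eigenvalues of $A$ are those of $(\Id-\Sigma_1^{-1})(\Id-\hat Q_1\hat Q_1^\top)$. The first factor has eigenvalues of order $s^2/(d+s^2)$, and the second has the spectrum of $\hat Q_2^\top\hat Q_2$. Therefore
\[
\|A\|\le Cn/s^2,\qquad \|A\|_F^2\ge(\tr A)^2/k\ge ck\,n^2/s^4 .
\]

\paragraph{The spectrum of $Y$.}
By interlacing, $\lambda_{j+k}(S)\le\lambda_j(W_{22})$ for $j\le m$, and $\lambda_{j+k}(S)\ge\lambda_{j+k}(W_{22})$ for $j\le m-k$. Also $\lambda_n(S)\ge\lambda_n(W)$. On the event \eqref{eq:event} this gives $\|Y\|\le C\sqrt{nd}$.

The differences $\lambda_j(W_{22})-\lambda_{j+k}(S)$ lie in $[0,C\sqrt{nd}]$ and sum to at most $Ck\sqrt{nd}$. So their Euclidean norm is at most $C\sqrt{knd}$. By Chebyshev's inequality, the squared off-diagonal entries of $W_{22}$ sum to at least $m^2d/2$ with probability at least $0.9$. When this also occurs,
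\[
\|Y\|_F\ge m\sqrt{d/2}-C\sqrt{knd}\ge cn\sqrt d .
\]

\paragraph{Conclusion.}
Apply Lemma~\ref{lem:orbit} given $(\Pi,\xi)$, with $a=Cn/s^2$ and $\rho=C\sqrt{nd}$. Then
\[
\delta^2\asymp nd/s^4,\qquad \Lambda\asymp kn^2d/s^4 ,
\]
and $\delta$ is as small as we wish once $s^2/\sqrt{nd}$ is large. The hypotheses of Part 3 hold with probability at least $1/2$, with $\eta$ depending only on $\kappa$. Those of Parts 1 and 2 fail with probability at most $Ce^{-cn}$.

Where they fail, we use the conditional bound $I(A;T)\le I(A;Y)\le\E f\le k\|Y\|$. Since $\|Y\|\le\|W\|$ always, this contributes at most $Ckd\,e^{-cn}$ to \eqref{eq:reduce}. As $s^2\le n^{20}$, that is smaller than $\Lambda\delta^2$ for large $n$.

Averaging in \eqref{eq:reduce} now gives $c\Lambda\le\cL(V)\le C\Lambda$ and
\[
\loss(\Pi)-\loss(\Pi,T)\le C\,\cL(V)\Big(\frac{\size(T)}{n^2}+\frac{nd}{s^4}\Big).
\]
Since $\loss(T)\ge\loss(\Pi,T)$, the theorem follows. \qed

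\section{Future directions}\label{app:future}

We have found the optimum among reductions of size $o(nd)$. Three questions remain open here.

i) For a general latent law, how does the optimal loss decrease once the size is a constant multiple of $nd$?

ii) For non-Gaussian noise, such as count data, is an entrywise transformation followed by a linear projection still optimal?

iii) What is the optimum if the reduction must run in polynomial time, while the later analysis is unrestricted?

\end{document}
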